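# Finding Stationary Points on the Hyperbolic Plane Takes $\epsilon^{-3/2}$ Queries, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many queries are needed to find an $\epsilon$-approximate stationary point on the hyperbolic plane. The objective is bounded from below and has a Lipschitz continuous gradient field. With the Lipschitz constant, initial gap and curvature fixed, every deterministic or randomized algorithm needs $\Omega(\epsilon^{-3/2}/\log^3(1/\epsilon))$ evaluations of the function and its derivatives. Conversely, given bounds on these parameters, a deterministic method needs only $\mathcal O(\epsilon^{-3/2})$ function and gradient evaluations on every complete surface of bounded curvature. Since $\mathcal O(\epsilon^{-1})$ evaluations suffice on the Euclidean plane, negative curvature changes the exponent of nonconvex optimization. Without function evaluations, the deterministic complexity on the hyperbolic plane is $\Theta(\epsilon^{-2})$. For randomized methods without function evaluations we place the exponent between $3/2$ and $5/3$, but do not determine it.

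**Keywords:** Riemannian Optimization; Worst-Case Complexity Bounds; Lower Bounds; Hyperbolic Plane

## 1 Introduction

The basic scheme for minimizing a differentiable function $f$ on a complete Riemannian manifold is the gradient method

$$x_{k+1}=\exp_{x_k}(-t_k\operatorname{grad}f(x_k)),\qquad k\ge0 .$$

If the gradient field is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, then $t_k=1/L$ yields a point with $\|\operatorname{grad}f\|\le\epsilon$ within $1+2L\Delta\epsilon^{-2}$ gradient evaluations [2, 3]. Grapiglia and Stella [10] obtained the order $\epsilon^{-2}$ with an adaptive rule that needs neither $L$ nor any value of $f$. These bounds do not involve the curvature. This leaves two questions: does the geometry affect the complexity of the problem itself, and what is lost by giving up function values?

In Euclidean spaces the order $\epsilon^{-2}$ is optimal in high dimension [5], and in fact in every dimension $d\ge7$ [16]. The plane is different. Following work of Vavasis [15] and of Bubeck and Mikulincer [4] on the square, Hollender and Zampetakis [14] showed that the deterministic complexity on $\mathbb R^2$ is $\Theta(\epsilon^{-1})$ when function values are available. Deterministic methods that see only gradients need $\Theta(\epsilon^{-2})$ queries already on the line [6]. The role of randomization in fixed Euclidean dimension is studied further in [17].

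On manifolds, lower bounds caused by negative curvature are known for geodesically convex problems [13, 8, 7]. To our knowledge, no previous result shows that curvature changes the exponent for nonconvex problems.

In this paper we address both questions in dimension two. Let $\kappa$ bound the absolute value of the Gaussian curvature, and define

$$N=\frac{L\Delta}{\epsilon^2},\qquad \beta=\frac{\epsilon\sqrt\kappa}{L}. \tag{1}$$

Our main result (Theorem 4.3) concerns the hyperbolic plane of curvature $-\kappa$. If $\beta$ is below an absolute constant and $N\beta\ge C\log(1/\beta)$, then every randomized algorithm needs

$$\Omega\left(\frac{N\sqrt\beta}{\log^3(1/\beta)}\right)\text{ queries},\qquad\text{where}\quad N\sqrt\beta=\frac{\Delta L^{1/2}\kappa^{1/4}}{\epsilon^{3/2}} .$$

Both conditions hold for all small $\epsilon$ when $L,\Delta,\kappa>0$ are fixed. Theorem 3.3 gives the deterministic upper bound $\mathcal O(1+\sqrt N+N\sqrt\beta)$ on every complete surface with curvature in $[-\kappa,\kappa]$. In the above range, the bounds match in all four parameters up to the logarithmic factor. We also give upper and lower bounds for methods without function evaluations. These show that the order $\epsilon^{-2}$ of [10] is optimal on the hyperbolic plane among deterministic methods of that type, but not among randomized ones.

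The lower bound hides a narrow valley along an unpredictable path, an idea of [4]. Such paths were introduced in [1], and ours is a smooth version of the dyadic construction in [12]. The obstacle is that a valley of depth $h$ has width at least of order $\sqrt{h/L}$, so it becomes easy to follow as it deepens. The new ingredient is a way to restart the construction. On the hyperbolic plane, the shadow of a valley of width $\sqrt\epsilon$ reaches unit width after a distance $\mathcal O(\log(1/\epsilon))$, while remaining as hard to hit as the valley. We lower the whole shadow and use it as the background for a new, shallow valley. This can be repeated about $1/(\epsilon\log(1/\epsilon))$ times.

The upper bound adapts the trapping technique of [4, 14] to surfaces. Its version without function values uses stratified sampling [11]. We claim no novelty for its flat case, for which see [14, 17].

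Section 2 fixes the notation. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds.

## 2 Notation and Key Inequalities

Throughout, $M$ is a complete connected Riemannian manifold of dimension two, with distance $d$ and open balls $B(p,r)$. We write

$$\mathcal C(p,r)=\{\exp_p(v):\|v\|=r\},$$

so that $\partial B(p,r)\subset\mathcal C(p,r)$. We use the following assumptions.

**A1.** The function $f$ is differentiable, and $\|P_\sigma\operatorname{grad}f(p)-\operatorname{grad}f(q)\|\le L\,\ell(\sigma)$ for every geodesic $\sigma$ from $p$ to $q$. Here $P_\sigma$ is parallel transport and $\ell(\sigma)$ is the length of $\sigma$.

**A2.** $f(x_0)-\inf f\le\Delta$.

**A3.** The Gaussian curvature of $M$ lies in $[-\kappa,\kappa]$.

An algorithm knows $M,x_0,L,\Delta,\kappa,\epsilon$ and may query any point of $M$. Only queries are counted. A point is *$\epsilon$-stationary* if its gradient has norm at most $\epsilon$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

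Under A1, the function $\|\operatorname{grad}f\|$ is $L$-Lipschitz, and

$$\big|f(\exp_p(v))-f(p)-\langle\operatorname{grad}f(p),v\rangle\big|\le\tfrac L2\|v\|^2 . \tag{2}$$

Under A3, Rauch's comparison theorem shows that $\exp_p$ is $2$-Lipschitz on the disc of radius $\kappa^{-1/2}$ in $T_pM$.

As in [14], we say that $z$ is *$\mu$-reachable* from $x$ if $f(z)\le f(x)-\mu\,d(x,z)$. By the triangle inequality, this relation is transitive. The next lemma is a form of Ekeland's principle [9].

**Lemma 2.1.** *Suppose that A1 holds. Let $\Omega$ be a bounded open set containing $x$. If no point of $\partial\Omega$ is $\mu$-reachable from $x$, then $\Omega$ contains a $\mu$-stationary point.*

*Proof.* Let $z$ minimize $f+\mu\,d(x,\cdot)$ on the compact set $\overline\Omega$. Comparison with $x$ shows that $z$ is $\mu$-reachable, so $z\in\Omega$. For $y$ near $z$ we then have $f(y)\ge f(z)-\mu\,d(z,y)$. Hence $\|\operatorname{grad}f(z)\|\le\mu$. □

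## 3 Algorithm and Its Worst-Case Complexity Analysis

Dividing $f$, $\Delta$ and $\epsilon$ by $L$ preserves $N$ and $\beta$, so in this section we take $L=1$. The algorithm accesses $f$ only through the following procedure.

**Lemma 3.1.** *Suppose that A1 holds. Let $\Gamma$ lie on a piecewise smooth curve of length at most $\ell$ starting at $x$, and let $\eta>0$. A lower semicontinuous function $h$ satisfying*

$$|h(z)-(f(z)-f(x))|\le\eta\quad\text{for all }z\in\Gamma \tag{3}$$

*can be computed*

*(a) deterministically, from $\mathcal O(1+(\ell^2/\eta)^{1/2})$ function and gradient evaluations;*

*(b) with probability at least $1-\zeta$, for $\zeta\in(0,1/2)$, from $\mathcal O(1+(\ell^2/\eta)^{2/3}\log^{1/3}(1/\zeta))$ gradient evaluations alone.*

*Proof.* Split the curve into $n$ arcs of length at most $\delta=\ell/n$, with endpoints $y_0=x,\dots,y_n$. Let $h_i$ be an estimate of $f(y_i)-f(x)$. Define $h(z)$ as the least value of $h_i+\langle\operatorname{grad}f(y_i),v\rangle$ over all pairs $(i,v)$ with $\|v\|\le\delta$ and $\exp_{y_i}(v)=z$. This function is lower semicontinuous by compactness. By (2), its error is at most $\delta^2/2$ plus the largest error in the $h_i$. Taking exact values proves (a).

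For (b), let $\sigma_i:[0,1]\to M$ be a minimal geodesic from $y_{i-1}$ to $y_i$. Set $h_0=0$ and

$$h_i=h_{i-1}+(f\circ\sigma_i)'(U_i),$$

where the $U_i$ are independent and uniform on $[0,1]$. Each increment is an unbiased estimate of $f(y_i)-f(y_{i-1})$. By A1, it ranges over an interval of length at most $\delta^2$. Hoeffding's maximal inequality shows that, with probability at least $1-\zeta$, all the $h_i$ have error at most $\delta^2\sqrt{n\log(2/\zeta)}$. The total error is then at most $2\ell^2n^{-3/2}\sqrt{\log(2/\zeta)}$. □

We call $h$ in (3) an *$\eta$-profile on $\Gamma$ based at $x$*.

**Algorithm 1. Riemannian Trapping Method**

**Step 0.** Set $x:=x_0$, $R=\min\{\kappa^{-1/2},\Delta/\epsilon\}$, $\mu_0=\epsilon/4$, and

$$r_j=2^{-j}R,\qquad \mu_{j+1}=\mu_j+\frac{\epsilon}{8(j+1)^2},\qquad \eta_j=\frac{\epsilon r_j}{80(j+1)^2}.$$

**Step 1.** Compute an $(\epsilon R/16)$-profile $h$ on $\mathcal C(x,R)$ based at $x$. If $\min h\le-\epsilon R/8$, replace $x$ by a minimizer of $h$ and repeat Step 1. Otherwise, set $z_0=p_0=x$, $\Omega_0=B(x,R)$ and $j:=0$.

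**Step 2.** If $r_j\le\epsilon/4$, return $z_j$. Otherwise, choose at most $289$ points $q_i\in\overline{B}(p_j,r_j)$ such that each point of this ball is within $r_j/4$ of some $q_i$. Compute an $\eta_j$-profile $h$ based at $z_j$ on

$$\Gamma_j=\overline{\Omega_j}\cap\bigcup_i\mathcal C(q_i,r_j/2).$$

**Step 3.** If $h+\mu_jd(z_j,\cdot)$ takes a value at most $-\eta_j$ on $\Gamma_j$, let $z_{j+1}$ be a minimizer of it on $\Gamma_j$. Otherwise, let $z_{j+1}=z_j$. Choose $p_{j+1}$ among the $q_i$ with $d(p_{j+1},z_{j+1})\le r_j/4$, and set

$$\Omega_{j+1}=\Omega_j\cap B(p_{j+1},r_{j+1}).$$

Set $j:=j+1$ and go to Step 2.

The points $q_i$ are obtained by applying $\exp_{p_j}$ to a maximal $(r_j/8)$-separated subset of the disc of radius $r_j$. Since the exponential maps are $2$-Lipschitz, Steps 1 and 2 use curves of length $\mathcal O(R)$ and $\mathcal O(r_j)$, respectively.

**Lemma 3.2.** *Suppose that A1–A3 hold and that all computed profiles satisfy (3). Then Step 1 is executed at most $1+16\Delta/(\epsilon R)$ times, and the output is $\epsilon$-stationary.*

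*Proof.* Each replacement in Step 1 decreases $f$ by at least $\epsilon R/16$. This gives the first claim.

For the second, we show by induction that $z_j\in\Omega_j$ and that no point of $\partial\Omega_j$ is $\mu_j$-reachable from $z_j$. When Step 1 ends, every $z\in\partial\Omega_0$ satisfies

$$f(z)-f(z_0)>-3\epsilon R/16>-\mu_0\,d(z_0,z),$$

so the assertion holds for $j=0$.

Assume that it holds for $j$, and let $G=f-f(z_j)+\mu_jd(z_j,\cdot)$. In both cases of Step 3,

$$G(z_{j+1})\le0\qquad\text{and}\qquad G(z_{j+1})\le G(z)+2\eta_j\quad\text{for all }z\in\Gamma_j. \tag{4}$$

Thus $z_{j+1}\in\overline{\Omega_j}$ is $\mu_j$-reachable from $z_j$. It therefore lies in $\Omega_j$, and hence in $\Omega_{j+1}$.

Let $z\in\partial\Omega_{j+1}$. If $z\in\partial\Omega_j$, then $z$ is not $\mu_{j+1}$-reachable from $z_{j+1}$, by transitivity and $\mu_{j+1}\ge\mu_j$. Otherwise $z\in\Gamma_j$ and $d(z_{j+1},z)\ge r_j/4$. In this case (4) and the triangle inequality give

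$$f(z)-f(z_{j+1})+\mu_{j+1}d(z_{j+1},z)\ge-2\eta_j+(\mu_{j+1}-\mu_j)\frac{r_j}4>0 .$$

This completes the induction.

At termination, $\mu_j<\epsilon/2$ and $\Omega_j$ has diameter at most $\epsilon/2$. Lemma 2.1 and A1 give $\|\operatorname{grad}f(z_j)\|\le\epsilon$. □

**Theorem 3.3.** *Suppose that A1–A3 hold, and let $N,\beta$ be given by (1). An $\epsilon$-stationary point can be found*

*(a) deterministically, with $\mathcal O(1+\sqrt N+N\beta^{1/2})$ function and gradient evaluations;*

*(b) with probability at least $1-\zeta$, for $\zeta\in(0,1/2)$, with no function evaluations and*

$$\mathcal O\Big(1+\big(N^{2/3}+N\beta^{1/3}\big)\log^{1/3}\tfrac{2+N}{\zeta}\Big)$$

*gradient evaluations.*

*Proof.* Let $P=R/\epsilon=\min\{1/\beta,N\}$. If $P<1$, the bound $1+2N$ for the gradient method implies both claims.

Assume $P\ge1$ and run Algorithm 1, stopping it if Step 1 exceeds the count in Lemma 3.2. Step 1 computes at most $17N/P$ profiles, each with $\ell^2/\eta=\mathcal O(P)$. The $j$th profile of Step 2 has

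$$\ell^2/\eta=\mathcal O\big((j+1)^22^{-j}P\big),\qquad\text{with }2^{-j}P>1/4 .$$

By Lemma 3.1(a), the total cost is $\mathcal O((N/P)P^{1/2})$, which proves (a).

There are at most $17N/P+\log_2(8P)\le20N$ profiles. Apply Lemma 3.1(b) with failure probability $\zeta/(20N)$ for each of them. The total cost is $\mathcal O((N/P)P^{2/3}\log^{1/3}(20N/\zeta))$, which proves (b). □

## 4 Lower Complexity Bounds

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S(s)+S(1-s)=1$. Let $n=2^K$ with $K\ge5$.

### 4.1 A Guessing Game

Consider the dyadic intervals $I=[a_I,a_I+|I|]\subset[0,n]$ of lengths $1,2,\dots,2^{K-1}$. Let the variables $\xi_I$ be independent and uniform on $[-1,1]$, and define

$$X(s)=\frac1{2K}\sum_I\xi_I\,|I|\,S\Big(\frac{s-a_I}{|I|}\Big). \tag{5}$$

The function $X$ vanishes for $s\le0$ and is constant for $s\ge n$. At any point, at most one interval of each length contributes to its derivatives. Therefore

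$$|X|\le n/2,\qquad |X'|+|X''|\le C. \tag{6}$$

A player adaptively makes guesses $(s,y)\in(0,n]\times\mathbb R$. A guess is a *hit* if $|X(s)-y|\le2$. The player learns whether each guess is a hit, and after a hit also receives $X$ on $[0,s]$.

**Lemma 4.1.** *Let $T\le n/(384K^2)$. For any deterministic player, the probability that one of the first $T$ guesses is a hit with $s=n$ is at most $1/2$.*

*Proof.* For an integer $b\in[0,n]$, let $\mathcal F_b$ be generated by the $\xi_I$ with $a_I<b$. These variables determine $X$ on $[0,b]$. For fixed $s>b$ and $y$,

$$\mathbb P\big((s,y)\text{ is a hit}\mid\mathcal F_b\big)\le\frac{32K}{\lceil s\rceil-b}. \tag{7}$$

This is trivial if $\lceil s\rceil-b\le2$. Otherwise, $[b,s]$ contains one of our intervals $I$ with $|I|\ge(s-b)/4\ge(\lceil s\rceil-b)/8$. Its contribution to $X(s)$ is uniform on an interval of length $|I|/K$ and is independent of all the other variables. Hence the probability is at most $4K/|I|$, which gives (7).

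We now reveal additional information. Maintain an integer frontier $b$, initially $0$, and disclose all the variables generating $\mathcal F_b$. After a hit $(s,y)$ with $s>b$, move $b$ to $\lceil s\rceil$. After every guess, also increase $b$ by one, repeatedly, as long as

$$H(b):=\sum_{j:\,s_j>b}\frac{32K}{\lceil s_j\rceil-b}>\frac12 .$$

The sum is over the guesses $(s_j,y_j)$ made so far. Note that $H(n)=0$.

Before each guess, all earlier guesses with $s_j>b$ are misses. Given the disclosed variables, these misses are the only constraints that the history places on the remaining variables. By (7) and $H(b)\le1/2$, they have joint probability at least $1/2$ given $\mathcal F_b$.

Consequently, a new guess with $s>b$ is a hit with conditional probability at most $64K/(\lceil s\rceil-b)$. The expected advance of the frontier caused by this hit is at most $64K$.

It remains to count the unit increases. They occur at distinct integers $b$, and at each of them $H(b)>1/2$ also holds for the final list of $T$ guesses. Their number is therefore at most

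$$2\sum_{j=1}^T\ \sum_{0\le b<s_j}\frac{32K}{\lceil s_j\rceil-b}\le64KT(1+\log n)\le128K^2T .$$

So the final frontier has expectation at most $192K^2T\le n/2$. A hit with $s=n$ forces $b=n$, and Markov's inequality concludes the proof. □

### 4.2 The Hard Functions

We represent the hyperbolic plane of curvature $-1$ as $\mathbb R^2$ with the metric $dt^2+e^{2t}du^2$. The fields $E_1=\partial_t$ and $E_2=e^{-t}\partial_u$ are orthonormal and satisfy

$$\nabla_{E_1}E_1=\nabla_{E_1}E_2=0,\qquad\nabla_{E_2}E_1=E_2,\qquad\nabla_{E_2}E_2=-E_1 .$$

Hence every smooth function $\psi$ satisfies

$$\|\operatorname{Hess}\psi\|\le C\max\{|\psi_t|,\ |\psi_{tt}|,\ e^{-t}|\psi_u|,\ e^{-t}|\psi_{tu}|,\ e^{-2t}|\psi_{uu}|\}. \tag{8}$$

Let $o=(0,0)$. The background function is

$$V=\log\cosh d(\cdot,o)=\log\big(\cosh t+\tfrac12u^2e^t\big).$$

Direct computation gives $V\ge0$, $\|\operatorname{grad}V\|=\tanh d(\cdot,o)$, $\|\operatorname{Hess}V\|\le1$, and

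$$\tanh t\le V_t\le1,\qquad E_2V=\frac{u}{\cosh t+u^2e^t/2},\qquad |E_2V|\le e^{-t}. \tag{9}$$

Fix a smooth even function $\varphi$ with $\varphi=1$ on $[-1,1]$, $\varphi=0$ outside $(-2,2)$, and $\varphi'<0$ on $(1,2)$. Given $m\ge1$, let $X_1,\dots,X_m$ be independent copies of (5). The centers and width of the valleys are described by

$$\gamma_i(\tau)=\frac1nX_i\big(n(\tau-2)\big),\qquad W(\tau)=1-\Big(1-\frac1n\Big)S(\tau-1).$$

Thus the width falls from $1$ to $1/n$ on $[1,2]$, and the center moves only on $[2,3]$. By (6), we have $|\gamma_i|\le1/2$, $|\gamma_i'|\le C$ and $|\gamma_i''|\le Cn$.

Let $\Lambda=\log n>3$ and $t_0=-2$. Let $t_1\ge4$ be an absolute constant, chosen in the proof of Lemma 4.2, and let $u_1=0$. Define recursively

$$t_{i+1}=t_i+\Lambda,\qquad u_{i+1}=u_i+e^{-t_i}\gamma_i(3),\qquad 1\le i\le m .$$

The coordinates of stage $i$ are $\tau_i=t-t_i$ and $v_i=e^{t_i}(u-u_i)$. They satisfy

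$$E_2=e^{-\tau_i}\partial_{v_i},\qquad v_{i+1}=n\big(v_i-\gamma_i(3)\big).$$

Set

$$\Phi_0=\varphi(v_1),\qquad\Phi_i=\varphi\Big(\frac{v_i-\gamma_i(\tau_i)}{W(\tau_i)}\Big)\quad(1\le i\le m),$$

$$D_i(t)=2\int_{-\infty}^t\big[S(s-t_i)-S(s-t_{i+1})\big]\,ds\quad(0\le i\le m).$$

Our random function is

$$g=V-\sum_{i=0}^mD_i\Phi_i . \tag{10}$$

The following properties follow from the definitions.

**P1.** The function $D_i$ vanishes for $t\le t_i$ and is constant for $t\ge t_{i+1}+1$.

**P2.** For $i\ge1$, we have $\Phi_i=\varphi(v_i)=\Phi_{i-1}$ when $0\le\tau_i\le1$, and $\Phi_i=\varphi(v_{i+1})$ when $\tau_i\ge3$.

**P3.** For $i\ge1$, the support of $\Phi_i$ lies in $\{|v_i|\le2\}$, and its part with $\tau_i\ge2$ lies in $\{|v_i|\le1\}$. Moreover, $|v_{i+1}|\le2$ implies $|v_i|\le1$.

The *shadow* of stage $i\in\{1,\dots,m\}$ is the closed set

$$\Sigma_i=\{\tau_i\ge3,\ |v_{i+1}|\le2\}.$$

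By P1 and P3, the shadows decrease with $i$. Also, every term $D_j\Phi_j$ with $j>i$ is supported in $\Sigma_i$.

**Lemma 4.2.** *There are absolute constants $c_0,C_0>0$ such that, for every realization of $X_1,\dots,X_m$,*

*(a) $\|\operatorname{Hess}g\|\le C_0n^2$ everywhere;*

*(b) $g(o)-\inf g\le C_0m\Lambda$;*

*(c) $\|\operatorname{grad}g\|\ge c_0$ outside $\Sigma_m$.*

*Proof.* (a) We first bound a single term $D_i\Phi_i$ with $i\ge1$. Write $z=(v_i-\gamma_i)/W$. On $\{|z|\le2\}$ we have

$$z_v=\frac1W,\qquad z_\tau=-\frac{\gamma_i'+zW'}{W},\qquad z_{\tau v}=-\frac{W'}{W^2},\qquad z_{\tau\tau}=-\frac{\gamma_i''+2z_\tau W'+zW''}{W}.$$

So the first derivatives of $z$ are $\mathcal O(n)$ and its second derivatives are $\mathcal O(n^2)$.

For $0\le\tau_i\le3$, the function $D_i$ and its first two derivatives are bounded. Hence (8) gives the bound $Cn^2$. For $\tau_i\ge3$ the term equals $D_i\varphi(v_{i+1})$, where $D_i\le2\tau_i$, the derivatives $D_i'$ and $D_i''$ are bounded, and $E_2v_{i+1}=ne^{-\tau_i}$. Again (8) gives $Cn^2$. The Hessian of $D_0\Phi_0$ is bounded by an absolute constant.

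For $t\ge t_{i+1}+1$, the $i$th term is a constant multiple of $\varphi(v_{i+1})$. Its derivatives then vanish outside the strip $\{1<|v_{i+1}|<2\}$. These strips are pairwise disjoint by P3. In addition, at most two indices satisfy $t_i<t<t_{i+1}+1$. Therefore at most three terms of the sum contribute to the Hessian at any point, and (a) follows.

(b) We have $g(o)\le0$ and

$$g\ge-\sum_i\sup D_i=-2(t_{m+1}-t_0)=-2(m\Lambda+t_1+2).$$

(c) We distinguish two cases.

**Case I:** $t\ge t_1+1$.

Let $i\le m$ be the largest index with $t\ge t_i+1$. Put $D=D_i+D_{i+1}$ if $i<m$, and $D=D_m$ otherwise. By P1 and P2, the function $g$ and its gradient agree at the point with those of

$$V-D(t)\Phi_i-\sum_{j<i}A_j\varphi(v_{j+1}),$$

where the $A_j$ are positive constants. Outside the support of $\Phi_i$, (9) gives $g_t=V_t\ge0.99$.

Now take a point in the support of $\Phi_i$ and outside $\Sigma_m$. There we have $D\ge1$, $D'=2$ and $\tau_i\le\Lambda+1$. The last inequality implies $We^{\tau_i}\le e^2$. Define

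$$q=\frac{D\,|\varphi'(z)|}{We^{\tau_i}}\ \ge\ e^{-2}|\varphi'(z)| .$$

By P3, the terms with $j<i-1$ have zero gradient at this point, and so does the term $j=i-1$ if $\tau_i\ge2$. If $\tau_i\le2$, then $\gamma_i=0$, so the $u$-derivatives of $\varphi(v_i)$ and $\Phi_i$ cannot have opposite signs. Using (9), we obtain

$$|E_2g|\ge q-e^{-t_1}. \tag{11}$$

On the other hand,

$$g_t=V_t-2\varphi(z)+D\varphi'(z)\frac{\gamma_i'+zW'}{W}.$$

Both $\gamma_i'$ and $W'$ are bounded and vanish for $\tau_i\ge3$. Hence there is an absolute constant $C_1$, independent of $t_1$, such that

$$|g_t|\ge|V_t-2\varphi(z)|-C_1q. \tag{12}$$

Let $c_\varphi>0$ be the minimum of $|\varphi'|$ on $\{1/4\le\varphi\le3/4\}$, and let

$$q_0=\min\{e^{-2}c_\varphi,\ 1/(5C_1)\}.$$

Choose $t_1\ge4$ with $e^{-t_1}\le q_0/2$. If $q\ge q_0$, then (11) gives $|E_2g|\ge q_0/2$. If $q<q_0$, then $\varphi(z)\notin[1/4,3/4]$. Since $V_t\in[0.99,1]$, inequality (12) gives $|g_t|\ge0.49-0.2>1/4$.

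**Case II:** $t<t_1+1$.

Here $g=V-D(t)\varphi(v_1)$, where $D=D_0+D_1$ and $D'=2S(t+2)$.

If $t\le-2$ or $|v_1|\ge2$, then $\operatorname{grad}g=\operatorname{grad}V$. Moreover, $d(\cdot,o)\ge c$, because $\cosh d(\cdot,o)\ge\max\{\cosh t,\sqrt{1+u^2}\}$. Thus $\|\operatorname{grad}g\|\ge c$.

If $t>-2$ and $1\le|v_1|\le2$, then $V_u$ and $-D\,\partial_u\varphi(v_1)$ cannot have opposite signs. By (9), $|E_2g|\ge|E_2V|\ge c$.

Finally, if $t>-2$ and $|v_1|\le1$, then $g_t=V_t-2S(t+2)$. This is at most $-1$ for $t\ge-1$. For $t\in(-2,-1)$ it is at most $V_t$, and $V_t\le-c$ because $|u|\le e^{-4}$. □

### 4.3 The Lower Bound for Randomized Algorithms

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $M$ be the hyperbolic plane of curvature $-\kappa<0$, and suppose that the quantities in (1) satisfy*

$$\beta\le c,\qquad N\beta\ge C\log(1/\beta).$$

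*Consider a randomized algorithm that makes at most $Q$ queries, each returning the value and all derivatives of $f$ at one point. Suppose that, for every smooth $f$ satisfying A1 and A2, it outputs an $\epsilon$-stationary point with probability at least $1/2$. Then*

$$Q\ \ge\ \frac{c\,N\sqrt\beta}{\log^3(1/\beta)} .$$

*Proof.* Rescaling the metric and the function preserves $N$ and $\beta$. We may therefore assume $L=\kappa=1$, so that $\epsilon=\beta$ and $\Delta=N\beta^2$. By homogeneity we may take $x_0=o$.

Let $f=\lambda g$, where $\lambda=2\epsilon/c_0$. Let $n$ be the largest power of two with $\lambda C_0n^2\le1$, and set

$$m=\Big\lfloor\frac{\Delta}{\lambda C_0\Lambda}\Big\rfloor,\qquad T=\Big\lfloor\frac n{384K^2}\Big\rfloor .$$

For suitable $c$ and $C$, the hypotheses give $K\ge5$, $T\ge1$ and $m\ge8$. By Lemma 4.2, $f$ satisfies A1 and A2, and all its $\epsilon$-stationary points lie in $\Sigma_m$.

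By averaging, we can fix the random choices of the algorithm so that it succeeds with probability at least $1/2$ over $X_1,\dots,X_m$. After it stops, let it query its output forever. Let $\nu_i\in\mathbb N\cup\{\infty\}$ be the index of its first query in $\Sigma_i$, and put $\nu_0=1$. Then $\nu_0\le\nu_1\le\dots\le\nu_m$, and

$$\mathbb P(\nu_m\le Q+1)\ge1/2. \tag{13}$$

Outside $\Sigma_i$, the answers depend only on $X_1,\dots,X_i$. Hence these paths determine $\nu_i$ and all the query points up to that index. We claim that

$$\mathbb P\big(\nu_i\ge\nu_{i-1}+T\ \big|\ X_1,\dots,X_{i-1}\big)\ge1/2,\qquad 1\le i\le m. \tag{14}$$

Fix $X_1,\dots,X_{i-1}$. If $\nu_{i-1}=\infty$, there is nothing to prove. Otherwise, consider the queries from index $\nu_{i-1}$ onwards. The first of them does not depend on $X_i$. A query with $\tau_i\le2$ has an answer that is already determined. To a query with $\tau_i>2$ we associate the guess

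$$(s,y)=\big(n\min\{\tau_i-2,\,1\},\ nv_i\big)$$

for the path $X_i$. There are three possibilities.

- If the guess misses, all terms $D_j\Phi_j$ with $j\ge i$ vanish near the query point. The answer is then already determined.
- If it is a hit with $s<n$, the terms with $j>i$ vanish near the point. The answer is determined by $X_i$ on $[0,s]$, since $X_i$ is smooth.
- It is a hit with $s=n$ exactly when the query lies in $\Sigma_i$.

Thus, until it reaches $\Sigma_i$, the algorithm can be simulated by a player of the game in Section 4.1. Lemma 4.1 gives (14).

By (14), the number of indices $i$ with $\nu_i\ge\nu_{i-1}+T$ stochastically dominates a binomial variable with parameters $m$ and $1/2$. Hoeffding's inequality yields

$$\mathbb P(\nu_m<1+mT/4)\le e^{-m/8}<1/2 .$$

Comparing with (13), we get $Q\ge mT/4$. Finally,

$$m\ge\frac{c\,\Delta}{\epsilon\log(1/\epsilon)},\qquad T\ge\frac{c\,\epsilon^{-1/2}}{\log^2(1/\epsilon)},\qquad \Delta\epsilon^{-3/2}=N\sqrt\beta,$$

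and the result follows. □

### 4.4 Deterministic Methods Without Function Evaluations

The next bound is obtained by composing a one-dimensional resisting oracle, as in [6], with the coordinate $t$.

**Proposition 4.4.** *Let $M$ be the hyperbolic plane of curvature $-\kappa$, and let $\beta\le1/2$. Suppose that a deterministic algorithm finds an $\epsilon$-stationary point of every $f$ satisfying A1 and A2, using at most $Q$ gradient evaluations and no function values. Then $Q>N/4-2$.*

*Proof.* Normalize $L=\kappa=1$ and $x_0=o$, and answer every query with $-2\epsilon E_1$. Let $Z$ consist of $(-\infty,0]$ and the $t$-coordinates of the queries and of the output. Define $f(t,u)=F(t)$, where

$$F(0)=0,\qquad F'(t)=\min\{\operatorname{dist}(t,Z),4\epsilon\}-2\epsilon .$$

This function agrees with all the answers, and its gradient at the output has norm $2\epsilon$.

Along a unit-speed geodesic with velocity $a_1E_1+a_2E_2$, the covariant derivative of $\operatorname{grad}f$ is $a_1F''E_1+a_2F'E_2$ almost everywhere. Since $|F''|\le1$ and $|F'|\le2\epsilon\le1$, assumption A1 holds.

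We have $F\ge0$ on $(-\infty,0]$. On $[0,\infty)$, the negative part of $F'$ has integral at most $4\epsilon^2(Q+2)$. So A2 also holds if $Q\le N/4-2$, and in that case the algorithm fails on an admissible function. □

Combining Theorems 3.3 and 4.3 with Proposition 4.4 and the bound for the gradient method, we obtain the following.

**Corollary 4.5.** *Fix $L,\Delta,\kappa>0$. On the hyperbolic plane of curvature $-\kappa$, under A1 and A2, the number of queries needed to find an $\epsilon$-stationary point obeys the following bounds as $\epsilon\to0$. Randomized algorithms are required to succeed with probability at least $2/3$.*

| Information | Algorithms | Lower bound | Upper bound |
|---|---|---|---|
| values and gradients | deterministic or randomized | $\Omega(\epsilon^{-3/2}/\log^{3}(1/\epsilon))$ | $\mathcal O(\epsilon^{-3/2})$ |
| gradients only | deterministic | $\Omega(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2})$ |
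| gradients only | randomized | $\Omega(\epsilon^{-3/2}/\log^{3}(1/\epsilon))$ | $\mathcal O(\epsilon^{-5/3}\log^{1/3}(1/\epsilon))$ |

## 5 Conclusions

For functions bounded from below with a Lipschitz gradient field, finding an $\epsilon$-stationary point on the hyperbolic plane takes $\epsilon^{-3/2}$ function and gradient evaluations, up to logarithmic factors. On the Euclidean plane, $\mathcal O(\epsilon^{-1})$ evaluations suffice. Curvature is absent from the usual bounds for Riemannian gradient methods, but it does affect the complexity of the problem. On the hyperbolic plane, giving up function values costs deterministic methods a further factor $\epsilon^{-1/2}$, up to logarithms.

The upper bounds use knowledge of $L$, $\Delta$ and $\kappa$, and they count only oracle queries. We have not determined the exact logarithmic factors, nor the exponent for randomized methods without function evaluations. The effect of curvature in dimensions three and higher is also left open.
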